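# Exact sensitivity and well-posedness of primal-dual dynamical systems with implicit Hessian damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the primal-dual system of Li, He and Xiao, with implicit Hessian damping $\beta(t)=\gamma+\beta_0/t$ and time scaling $\xi(t)$, can amplify an error in its initial state. For convex objectives with $L$-Lipschitz gradient, the logarithm of the worst amplification is asymptotic to $\int^T dt/(\beta(t)+\sqrt{8/(L\xi(t))})$, and one fixed objective attains this growth. In particular, the exact exponent of Nesterov's differential equation is $\sqrt{L/8}$. For $\beta>0$, the flow has a Lipschitz constant common to all convex $C^1$ objectives, which we compute exactly in an explicit norm. Finally, the Cauchy problem at time $t_0$ is uniquely solvable for all convex $C^1$ objectives if and only if $\beta(t_0)>0$, or $\beta(t_0)=0$ and $\gamma\ge t_0$. We also find this threshold for every Hölder class. The sharpness statements need a constraint kernel of dimension at least three.

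**Keywords:** Linearly constrained convex optimization; Implicit Hessian damping; Sensitivity to initial data; Uniqueness

## 1. Introduction

### 1.1. Problem statement

We are concerned with the problem
$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b. \tag{1.1}$$
Here $A:\mathcal X\to\mathcal Y$ is a bounded linear operator between real Hilbert spaces, $b\in\operatorname{ran}A$, and $f$ is convex and $C^1$. Let $\Omega$ be the set of primal-dual solutions. We write $\mathcal F_\infty$ for the class of all convex $C^1$ functions, and $\mathcal F_L$ for those with $L$-Lipschitz gradient.

Li, He and Xiao [1] associate with (1.1) the system
$$\begin{cases}\ddot x+\frac\alpha t\dot x+\xi G=0,\\[2pt]
\ddot\lambda+\frac\alpha t\dot\lambda-\xi\big(A(x+\theta t\dot x)-b+\eta A\dot x-\theta t\xi\beta AG\big)=0,\end{cases}\qquad t\ge t_0>0, \tag{1.2}$$
where
$$G=\nabla f(\hat x)+A^*(\lambda+\theta t\dot\lambda)+\rho A^*(A\hat x-b)+\epsilon x,\qquad \hat x=x+\beta\dot x,$$
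$$\theta=\frac3{2\alpha},\qquad \eta=\theta t\dot\beta-\frac\beta2,\qquad \beta(t)=\gamma+\frac{\beta_0}t .$$
The constants satisfy $\alpha>0$, $\rho\ge0$, and either $\gamma>0$, $\beta_0\in\mathbb R$, or $\gamma=0$, $\beta_0\ge0$. The time scaling $\xi>0$ and the Tikhonov coefficient $\epsilon\ge0$ are $C^1$ functions. Solutions are $C^2$ curves. The *state* is $Z=(x,\lambda,\dot x,\dot\lambda)$, and $\Phi^f_{t_1,T}$ denotes the map $Z(t_1)\mapsto Z(T)$.

The look-ahead point $\hat x$ is used in [1] to calm the oscillations of a single trajectory while asking only for $f\in C^1$. We ask what it does to a pair of trajectories. *How fast can two solutions of (1.2) separate, and for which parameters does the initial state determine the solution at all?*

### 1.2. Related works

For $\beta=\epsilon=0$, $\xi=1$ and $A=0$, the first line of (1.2) is the equation
$$(\mathrm{AVD}_\alpha)\qquad \ddot x+\tfrac\alpha t\dot x+\nabla f(x)=0$$
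of Su, Boyd and Candès [2]. Primal-dual versions were studied by Zeng, Lei and Chen [3] and by Boţ and Nguyen [4]. The look-ahead coefficient $\gamma+\beta_0/t$ comes from Alecsa, László and Pinţa [5]. For (1.2), rates $\mathcal O(1/(t^2\xi))$ and results on minimum-norm selection are proved in [1]. Li and Xiao [6] later treated a variant with a first-order dual equation.

#### 1.2.1. The role of the initial data

Convex gradient flows are nonexpansive, but accelerated methods are not. Attia and Koren [7] proved that Nesterov's algorithm can amplify initial errors exponentially on smooth convex functions. Attouch, Fadili and Kungurtsev [8] studied which gradient errors preserve convergence rates under Hessian damping, which is a question about one trajectory. For (1.2) with $\xi=1$ and $\gamma>0$, the Lipschitz estimate in [1, Appendix A] and Gronwall's lemma give amplification at most $\exp(CT^3)$. We know of no earlier exact growth exponent, even for $(\mathrm{AVD}_\alpha)$.

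Our upper bounds use a quadratic certificate of the kind given by the circle criterion. See Lessard, Recht and Packard [9] for this method in optimization, and Monmarché [10] for sharp contraction conditions with constant friction and strongly convex potentials. Our lower bounds use one coordinate as a clock that turns a block of the Hessian. A device of this kind appears in the work of Vansover-Hager et al. [11] on mirror descent. Pasechnyuk-Vilensky and Takáč [12] combine spirals with convex interpolation to study heavy-ball convergence rates.

#### 1.2.2. The role of the regularity of the objective

Existence and uniqueness are proved in [1, 4, 5, 6] for Lipschitz gradients. He et al. [13] remove this hypothesis from the convergence analysis in finite dimension, taking a global solution as given. Without Hessian damping, uniqueness can fail for nonsmooth convex potentials (Schatzman [14]).

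For the unconstrained equation, [8] obtains well-posedness from monotonicity when $\inf\beta>0$. The parameter range of (1.2) also allows $\beta(t_0)\le0$. The borderline case $\beta(t_0)=0$ leads to a singular equation, related to the uniqueness criteria of Nagumo [15] and of Krasnosel'skii and Krein [16].

### 1.3. Main contributions

Items (a) and (b) hold under Assumption 2.1 below. The lower bounds and counterexamples require $\dim\ker A\ge3$.

**(a)** On $\mathcal F_L$, the worst amplification up to time $T$ is
$$\exp\Big((1+o(1))\int^T\frac{dt}{\beta(t)+\sqrt{8/(L\xi(t))}}\Big).$$
A single objective and a single trajectory attain it as $T\to\infty$ (Theorem 1). The integral does not involve $A$, $\rho$, $\alpha$ or $\epsilon$.

**(b)** If $\beta\not\equiv0$ and $t_1$ is large, then in an explicit time-dependent norm the best Lipschitz constant of $\Phi^f_{t_1,T}$ valid for all $f\in\mathcal F_\infty$ is exactly
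$$\Lambda(t_1,T)=\frac{\beta(T)}{\beta(t_1)}\Big(\frac{t_1}T\Big)^{\alpha}\exp\int_{t_1}^T\frac{dt}{\beta(t)} \tag{1.3}$$
(Theorem 2).

**(c)** The Cauchy problem is uniquely solvable for all convex objectives with locally $\nu$-Hölder gradient, $0\le\nu<1$, if and only if
$$\beta(t_0)>0,\qquad\text{or}\qquad \beta(t_0)=0\ \text{ and }\ \frac\gamma{t_0}\ge\frac{1-\nu}{1+\nu} \tag{1.4}$$
(Theorems 3 and 4). Throughout, $\nu=0$ means that the gradient is only continuous.

### 1.4. Organization

Section 2 proves (a) and (b), and Section 3 proves (c). Section 4 evaluates the formulas for common parameters, and Section 5 concludes. Two tools from the literature are recalled in the appendices.

## 2. Sensitivity of the system with implicit Hessian damping

### 2.1. Reformulation

Put $c=1+\dot\beta-\alpha\beta/t$. The correction terms in the dual equation have a simple effect: they make the multiplier depend on $x$ only through $A\hat x$.

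**Lemma 1.** *Given the first equation of (1.2), we have $\dot{\hat x}=c\dot x-\beta\xi G$, and the second equation is equivalent to*
$$\dot\lambda=p+\theta t\xi(A\hat x-b),\qquad \dot p=-\tfrac\alpha tp-\big((\tfrac12+\theta)\xi+\theta t\dot\xi\big)(A\hat x-b). \tag{2.1}$$

**Proof.** The first claim follows from $\dot{\hat x}=(1+\dot\beta)\dot x+\beta\ddot x$. Since $\alpha\theta=3/2$, it gives
$$\hat x+\theta t\dot{\hat x}=x+\theta t\dot x+\eta\dot x-\theta t\xi\beta G .$$
The dual equation therefore reads $\ddot\lambda+\frac\alpha t\dot\lambda=\xi(A\hat x-b+\theta tA\dot{\hat x})$. Define $p$ by the first relation in (2.1) and differentiate. ∎

All our examples come from the unconstrained equation
$$\ddot X+\tfrac\alpha t\dot X+\xi\big(\nabla F(X+\beta\dot X)+\epsilon X\big)=0,\qquad X\in\mathbb R^3. \tag{2.2}$$

**Lemma 2.** *Let $J:\mathbb R^3\to\mathcal X$ be a linear isometry with $AJ=0$. Let $F$ be convex and $C^1$ with a minimizer, and put $f=F\circ J^*$. Then $\Omega\ne\emptyset$. Moreover, there is a fixed pair $(x^\circ,\lambda^\circ)$ such that $(x^\circ+JX,\lambda^\circ)$ solves (1.2) whenever $X$ solves (2.2).*

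**Proof.** There is a feasible $x$ for which $J^*x$ minimizes $F$, and then $(x,0)\in\Omega$. Let $(x^\circ,\lambda^\circ)$ solve (1.2) with zero objective and zero initial state. Since $J^*A^*=0$, the curve $J^*x^\circ$ solves a homogeneous linear equation with zero data, so it vanishes. Adding $J$ applied to (2.2) to the equation for $x^\circ$ gives the primal equation. Equation (2.1) is unchanged because $AJ=0$. ∎

For two solutions $(x_1,\lambda_1)$ and $(x_2,\lambda_2)$ with the same objective, write
$$y=x_1-x_2,\quad v=\dot y,\quad z=y+\beta v,\quad g=\xi\big(\nabla f(\hat x_1)-\nabla f(\hat x_2)\big),$$
$$\mu=\lambda_1-\lambda_2,\qquad q=p_1-p_2=\dot\mu-\theta t\xi Az .$$
We rescale the dual differences by setting
$$w=\xi(\theta^2t^2\xi+\rho),\qquad m=(m_1,m_2)=\frac\xi w(\mu,\theta tq),\qquad n=m_1+m_2 .$$
Then
$$\dot v=-\tfrac\alpha tv-g-\xi\epsilon y-wA^*(Az+n). \tag{2.3}$$
Wherever $\beta>0$, we also have
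$$\dot y=\frac{z-y}\beta,\qquad \dot z=\frac c\beta(z-y)-\beta g-\beta\xi\epsilon y-\beta wA^*(Az+n). \tag{2.4}$$

### 2.2. Energy estimates

The following hypothesis is in force for the rest of Section 2.

**Assumption 2.1.** We have $\alpha>1$, the functions $\xi$ and $\epsilon$ are smooth, and $t^2\xi(t)\to\infty$. There are $c_1,c_2>0$ such that, for large $t$,
$$-2\le t\dot\xi/\xi\le c_2,\qquad c_1\epsilon\le-t\dot\epsilon\le c_2\epsilon .$$

This covers every power $\xi$ with exponent greater than $-2$, together with $\epsilon=0$ or any negative power $\epsilon$.

Fix $L\in(0,\infty]$, and suppose that $\beta\not\equiv0$ if $L=\infty$. We work at times large enough that $\beta\ge0$, and set
$$d=\sqrt{\frac8{L\xi}},\qquad h=\beta+d>0,\qquad \ell=\beta d+\frac{d^2}2=\frac{h^2-\beta^2}2,$$
$$V=\|y\|^2+\|z\|^2+\ell\|v\|^2,\qquad P=\beta z+\ell v .$$
Note that $h/t\to0$ and $dh/2\le\ell\le h^2/2$.

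Call a nonnegative function $\phi$ *moderate* if $|\dot\phi|\le C\phi/t$ for large $t$. Sums and products of moderate functions are moderate, as are real powers of positive ones. Hence $\beta,\xi,\epsilon,d,h,\ell,w$ are moderate, with constants independent of $\rho$. The letter $C$ denotes constants that may change from line to line.

**Lemma 3.** *If $f\in\mathcal F_L$, then $\langle y+z,v\rangle-\langle P,g\rangle\le V/h$.*

**Proof.** We have the identity
$$\langle y+z,v\rangle-\langle P,g\rangle=\frac Vh-h\Big(\langle g,z\rangle-\frac{d^2}8\|g\|^2\Big)-\frac1{8h}\|hd\,g-4y+2d\,v\|^2 .$$
Indeed, on the right the terms in $\|g\|^2$ cancel. The coefficient of $g$ is $-hz+d\,y-\frac{d^2}2v=-P$. The remaining terms add up to $2\langle y,v\rangle+\beta\|v\|^2$.

The expression in parentheses is nonnegative. This is cocoercivity of $\nabla f$ if $L<\infty$, and monotonicity if $L=\infty$. ∎

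The last term of (2.3) has size $t^2\xi^2\|A\|^2$. The next lemma shows that it nevertheless adds nothing to the growth rate.

**Lemma 4.** *Let $W=w\ell\|Ay+n\|^2+80wh^2\|m\|^2$. There is a time $t_*$, independent of $f,A,b,\rho$, such that*
$$\tfrac12\dot W-w\langle Az+n,AP\rangle\le\frac W{2h}\qquad(t\ge t_*).$$

**Proof.** Put $r=Az+n$ and $a=Ay+n$. Then $r=a+\beta Av$ and $Av=\dot a-\dot n$, so
$$\langle r,AP\rangle=\beta\|r\|^2-\beta\langle r,n\rangle+\ell\beta\|Av\|^2+\ell\langle a,\dot a-\dot n\rangle .$$
Differentiating the weights $w\ell$ and $wh^2$ contributes at most $CW/t\le W/(4h)$ to $\frac12\dot W$ for large $t$. It therefore suffices to prove
$$\beta\langle r,n\rangle+\ell\langle a,\dot n\rangle+80h^2\langle m,\dot m\rangle\le R^2+20S^2, \tag{2.5}$$
where $R,S\ge0$ are defined by
$$R^2=\beta\|r\|^2+\ell\beta\|Av\|^2+\frac\ell{4h}\|a\|^2,\qquad S^2=h\|m\|^2 .$$

The last two terms of $R^2$ add up to at least
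$$\frac\ell{4h}\big(\beta^2\|Av\|^2+\|a\|^2\big)\ge\frac\ell{8h}\|r\|^2\ge\frac d{16}\|r\|^2 .$$
Hence $\|r\|\le4R/\sqrt h$. We also have $\ell\|a\|\le2h^{3/2}R$.

By (2.1), the boundedness of $t\dot\xi/\xi$ and the inequality $\xi/w\le1/(\theta^2t^2\xi)$,
$$\|\dot m\|+\|\dot n\|\le\frac Ct\big(\|m\|+\|Az\|\big)\le\frac C{t\sqrt h}(R+S).$$
The left side of (2.5) is thus at most
$$4\sqrt2\,RS+C\frac ht(R+S)^2\le\frac12R^2+16S^2+C\frac ht(R+S)^2 .$$
Since $h/t\to0$, this proves (2.5) for large $t$. ∎

### 2.3. Prescribing the Hessian along a trajectory

**Lemma 5.** *Let $L<\infty$. There is a time $t_L$, which can be taken the same for all $L\ge1$, with the following property. Let $t_1\ge t_L$, and let $H(t)$, $t\ge t_1$, be a smooth family of symmetric $2\times2$ matrices with $0\prec H(t)\prec LI$. Then there are $F\in\mathcal F_L$ on $\mathbb R\times\mathbb R^2$ and a solution $X$ of (2.2) on $[t_1,\infty)$ such that:*

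1. *$X(t)$ converges to a minimizer of $F$;*
2. *$F$ is smooth near each point $X(t)+\beta(t)\dot X(t)$, and its Hessian there is block diagonal with second block $H(t)$.*

**Proof.** *Step 1: the clock.* Fix $0<\varsigma<\min\{c_1,\alpha-1\}$. Put $u=t^{-\varsigma}-1$, $\hat u=u+\beta\dot u$, and
$$\phi=-\frac{\ddot u+\alpha\dot u/t}\xi-\epsilon u=\varsigma(\alpha-1-\varsigma)\frac{t^{-\varsigma}}{t^2\xi}+\epsilon(1-t^{-\varsigma}).$$
We have $\dot{\hat u}\sim-\varsigma t^{-\varsigma-1}$ and $\phi\to0$. By Assumption 2.1, for large $t$ the first term of $\phi$ has negative derivative and the second has nonpositive derivative. Since $\epsilon=\mathcal O(t^{-c_1})$,
$$\dot\phi/\dot{\hat u}=\mathcal O\big((t^2\xi)^{-1}+t^{\varsigma}\epsilon\big)\to0 .$$
Choose $t_L$ so that $\dot{\hat u}<0$ and $0<\dot\phi/\dot{\hat u}<\min\{L,1\}$ on $[t_L-1,\infty)$.

The function $\hat u$ maps $(t_L-1,\infty)$ diffeomorphically onto an interval $\mathcal I=(-1,u_1)$. Define $F_0$ on $\mathcal I$ by $F_0'(\hat u(t))=\phi(t)$, and extend $F_0'$ continuously by constants outside $\mathcal I$. Then $F_0\in\mathcal F_L$, $F_0'(-1)=0$, and $0<F_0''<L$ on $\mathcal I$.

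*Step 2: the transverse block.* Extend $H$ smoothly to $(t_L-1,\infty)$, keeping the strict bounds. Define $B$ on $\mathcal I$ by $B(\hat u(t))=H(t)-\frac L2I$, so that $\|B\|<L/2$. Let $(\pi_j)_{j\ge1}$ be a smooth, locally finite partition of unity on $\mathcal I$ with compact supports.

For $\delta_j\in(0,1)$, choose a smooth $\chi_j:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta_j,\infty)$, and satisfies $|r\chi_j'(r)|+|r^2\chi_j''(r)|\le\delta_j$. A sufficiently slow cutoff in the variable $\log r$ has these properties. Set
$$F(u,\zeta)=F_0(u)+\frac L4|\zeta|^2+\sum_{j\ge1}\frac12\pi_j(u)\chi_j(|\zeta|)\langle B(u)\zeta,\zeta\rangle .$$

The $j$th term has $C^1$ norm at most $C_j\delta_j$, with $C_j$ independent of $\delta_j$. Its Hessian equals $\operatorname{diag}(0,\pi_j\chi_jB)$ plus an error of norm at most $C_j\delta_j$. This error vanishes unless $u\in\operatorname{supp}\pi_j$.

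On $\operatorname{supp}\pi_j$, the functions $F_0''$, $L-F_0''$ and $L/2-\|B\|$ have a common lower bound $b_j\in(0,1]$. Choose $\delta_j$ with $C_j\delta_j\le2^{-j}b_j$. Then every partial sum of the formula for $F$ is $C^1$ and has Hessian between $0$ and $LI$ off the planes $u=-1$ and $u=u_1$. It therefore belongs to $\mathcal F_L$, and so does the $C^1$ limit $F$.

Finally, $\nabla F(u,0)=(F_0'(u),0)$. Thus $X(t)=(u(t),0)$ solves (2.2) and converges to the minimizer $(-1,0)$. Near $(\hat u(t),0)$ we have $F=F_0(u)+\frac12\langle(\frac L2I+B(u))\zeta,\zeta\rangle$, which gives the second claim. ∎

We apply the lemma to spirals. Identify $\mathbb R^2$ with $\mathbb C$. Given a smooth complex function $\psi$ with $1+\beta\psi\ne0$, put
$$y(t)=\exp\int_{t_1}^t\psi,\qquad z=(1+\beta\psi)y,\qquad M=-\frac{\psi^2+\dot\psi+\alpha\psi/t+\xi\epsilon}{\xi(1+\beta\psi)}. \tag{2.6}$$

**Lemma 6.** *Let $t_1\ge t_L$, and suppose that $\operatorname{Re}(1/M)>1/L$ on $[t_1,\infty)$ or on an interval $[t_1,T]$. Then $F$ and $X$ in Lemma 5 can be chosen so that, on this interval, $(0,y)$ solves the linearization of (2.2) along $X$.*

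**Proof.** The hypothesis says that $|M-L/2|<L/2$. The real-linear map
$$H(t)\zeta=\frac L2\zeta+\Big(M-\frac L2\Big)\frac z{\bar z}\,\bar\zeta$$
is symmetric, has eigenvalues $L/2\pm|M-L/2|$, and satisfies $Hz=Mz$. By (2.6), $\ddot y+\frac\alpha t\dot y+\xi(Hz+\epsilon y)=0$. Extend $H$ beyond $T$ if necessary, and apply Lemma 5. ∎

### 2.4. Exact growth rates

**Theorem 1.** *Suppose that Assumption 2.1 holds and $L<\infty$. For a sufficiently large fixed $t_*$, put*
$$I(T)=\int_{t_*}^T\frac{dt}{\beta(t)+\sqrt{8/(L\xi(t))}} .$$

*(i) There is $C$ such that $\operatorname{Lip}\Phi^f_{t_0,T}\le CT^Ce^{I(T)}$ for all $f\in\mathcal F_L$ and $T\ge t_*$.*

*(ii) If $\dim\ker A\ge3$, there are $f\in\mathcal F_L$ with $\Omega\neq\emptyset$ and an initial state $Z_0$, both independent of $T$, such that*
$$\limsup_{Z\to Z_0}\frac{\|x(T;Z)-x(T;Z_0)\|}{\|Z-Z_0\|}\ge e^{(1-o(1))I(T)}\qquad(T\to\infty).$$
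*In this case, $\log\sup_{f\in\mathcal F_L}\operatorname{Lip}\Phi^f_{t_0,T}\sim I(T)$.*

**Proof.** (i) We have
$$\tfrac12\dot V=\langle y+z,v\rangle+\langle P,\dot v\rangle+\dot\beta\langle z,v\rangle+\tfrac12\dot\ell\|v\|^2 .$$
Moreover, $h^2\|v\|^2=\|z-y\|^2+2\ell\|v\|^2\le2V$ and $\|P\|\le2h\sqrt V$. Hence the last two terms above are $\mathcal O(V/t)$, and so is $\frac\alpha t\langle P,v\rangle$. Since $P=\beta y+(\beta^2+\ell)v$, equation (2.3) and Lemma 3 give
$$\tfrac12\dot V\le\Big(\frac1h+\frac Ct\Big)V-(\beta^2+\ell)\xi\epsilon\langle y,v\rangle-w\langle Az+n,AP\rangle .$$
Define the energy
$$E=V+(\beta^2+\ell)\xi\epsilon\|y\|^2+W .$$
The weight $(\beta^2+\ell)\xi\epsilon$ is moderate, so Lemma 4 yields $\frac12\dot E\le(1/h+C/t)E$ for $t\ge t_*$.

The energy controls $y$, $hv$ and $\sqrt w\,hm$, and these determine $\mu$ and $\dot\mu=q+\theta t\xi Az$. Positive moderate functions lie between two powers of $t$. Therefore
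$$\|Z_1(T)-Z_2(T)\|\le CT^C\sqrt{E(T)}\le CT^Ce^{I(T)}\sqrt{E(t_*)} .$$
On $[t_0,t_*]$, the vector field is Lipschitz uniformly over $\mathcal F_L$. Hence $\sqrt{E(t_*)}\le C\|Z_1(t_0)-Z_2(t_0)\|$.

(ii) The function $\delta=(\epsilon+h/t)^{1/5}$ is smooth and moderate, and tends to $0$. For large $t$, define
$$a=(1-\delta)\frac dh,\qquad \sigma=a+i\sqrt{4(a+\delta)-a^2},\qquad \psi=\frac\sigma d .$$
Then $0<a\le1-\delta$ and $4\delta\le|\sigma|^2=4(a+\delta)\le4$. Since $\xi d^2=8/L$, formula (2.6) gives $\operatorname{Re}(1/M)=8Q/L$, where
$$Q=-\operatorname{Re}\frac{1+\beta\sigma/d}{\sigma^2+\varepsilon_1+\varepsilon_2},\qquad \varepsilon_1=\frac{8\epsilon}L,\qquad \varepsilon_2=d^2\Big(\dot\psi+\frac\alpha t\psi\Big).$$
We show that $Q>1/8$ for large $t$.

We have $\varepsilon_1=\mathcal O(\delta^5)$. From $(\operatorname{Im}\sigma)^2\ge4\delta$ we get $|\dot\sigma|\le C\delta^{-1/2}/t$, and hence
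$$|\varepsilon_2|\le C\delta^{-1/2}d/t\le C\delta^4d/h .$$
Also $|1+\beta\sigma/d|\le2h/d$. Deleting $\varepsilon_2$ therefore changes $Q$ by $\mathcal O(\delta^2)$. As $\varepsilon_1$ is real and $\beta a/d=1-\delta-a$, we obtain
$$\begin{aligned}Q&=\frac{(a+\delta)|\sigma|^2-2a^2-(2-a-\delta)\varepsilon_1}{|\sigma^2+\varepsilon_1|^2}+\mathcal O(\delta^2)\\
&=\frac14-\frac18\Big(\frac a{a+\delta}\Big)^2+\mathcal O(\delta^2)\ \ge\ \frac18+\frac\delta8-C\delta^2 .\end{aligned}$$
The last step uses $a/(a+\delta)\le1-\delta$.

Lemma 6 thus applies on $[t_1,\infty)$ for some $t_1$. Lift $F$ and $X$ by Lemma 2. Since $F$ is smooth near the look-ahead curve, $X(T)$ is differentiable with respect to the data at time $t_1$. Its derivative in the fixed transverse direction $(y(t_1),\dot y(t_1))$ has norm
$$|y(T)|=\exp\int_{t_1}^T\frac{1-\delta}h\,dt=e^{(1-o(1))I(T)} .$$
By Gronwall's lemma in both time directions, $\Phi^f_{t_0,t_1}$ is a bi-Lipschitz bijection. Let $Z_0$ be the preimage of the lifted state at time $t_1$. This proves the lower bound.

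The final assertion follows because $h/t\to0$ implies $\log T=o(I(T))$. ∎

If $\beta\not\equiv0$, the rate $1/h$ remains finite as $L\to\infty$. In this limit we can find the Lipschitz constant itself. For large $t$, measure the difference of two states by the Hilbert norm
$$N_t^2=\|z\|^2+(c+\beta^2\xi\epsilon)\|y\|^2+80w\beta^2\|m\|^2 .$$
This norm does not depend on $f$.

**Theorem 2.** *Suppose that Assumption 2.1 holds and $\beta\not\equiv0$. There is $t_*$, independent of $f,A,b,\rho$, such that any two solutions with a common objective $f\in\mathcal F_\infty$ satisfy*
$$N_T\le\Lambda(t_1,T)\,N_{t_1}\qquad(t_*\le t_1\le T),$$
*with $\Lambda$ given by (1.3). If $\dim\ker A\ge3$, then for every such $t_1$ and $T$ no smaller constant is valid, even among objectives with Lipschitz gradient and $\Omega\ne\emptyset$.*

**Proof.** The flow exists by Lemma A.1. Take $L=\infty$, so that $\ell=0$, $h=\beta$ and $P=\beta z$. Put $\tilde c=c+\beta^2\xi\epsilon$. By (2.4), the terms in $\langle y,z\rangle$ cancel in the following derivative:
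$$\frac12\frac d{dt}\big(\|z\|^2+\tilde c\|y\|^2\big)=\frac c\beta\|z\|^2+\Big(\frac{\dot{\tilde c}}2-\frac{\tilde c}\beta\Big)\|y\|^2-\beta\langle g,z\rangle-w\langle Az+n,AP\rangle .$$
We have $c\to1$, and $\tilde c$ is moderate. So for large $t$, $c\ge1/2$ and the coefficient of $\|y\|^2$ is negative. Monotonicity and Lemma 4 give $\frac12\frac d{dt}N_t^2\le\frac c\beta N_t^2$. The upper bound follows because $\exp\int_{t_1}^Tc/\beta=\Lambda(t_1,T)$.

For sharpness, enlarge $t_*$ so that $t_*\ge t_L$ for all $L\ge1$. Fix $\delta>0$, and use (2.6) with
$$\psi=\frac1\beta-\frac\alpha t-\delta+i\omega,$$
where $\omega$ is a large constant. Polynomial division gives, uniformly on $[t_1,T]$,
$$\xi M=\frac{\delta-i\omega}\beta+\mathcal O(1/\omega).$$
For large $\omega$ we therefore have $\operatorname{Re}M>0$, and so $\operatorname{Re}(1/M)>1/L$ on $[t_1,T]$ for some $L\ge1$.

Lemmas 6 and 2 now provide a variation of a solution with $m=0$ and
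$$N_t=|y(t)|\big(|1+\beta\psi|^2+\tilde c\big)^{1/2}.$$
As $\omega\to\infty$, the ratio $N_T/N_{t_1}$ tends to $\Lambda(t_1,T)e^{-\delta(T-t_1)}$. Let $\delta\to0$. ∎

**Remark 1.** These results are compatible with the boundedness of trajectories proved in [1]. They describe perturbations that are still small at time $T$.

**Remark 2.** The Tikhonov term changes neither $I(T)$ nor $\Lambda$. It acts on the difference $y$ of positions. In the extremal motion of Theorem 2, the difference $z$ of look-ahead points rotates so fast that $y$ is negligible compared with $z$.

## 3. The threshold for well-posedness

Assumption 2.1 is not needed in this section. We use the variable $s=t-t_0$. If $\beta(t_0)=0$, then $\beta=\gamma s/t$, with initial slope
$$\vartheta=\gamma/t_0 .$$
For $\vartheta>0$, the factor (1.3) between two small times $s'<s$ behaves like $(s/s')^{1+1/\vartheta}$. On the other hand, a $\nu$-Hölder gradient lets two solutions with the same data differ by $\mathcal O(s^{2/(1-\nu)})$. Condition (1.4) compares these two exponents.

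### 3.1. Existence and uniqueness

**Theorem 3.** *Let $0\le\nu<1$ and suppose that (1.4) holds. For every convex $f$ with locally $\nu$-Hölder gradient and every initial state, (1.2) has exactly one solution on $[t_0,\infty)$.*

**Proof.** If $\beta(t_0)>0$, apply Lemma A.1. Otherwise $\vartheta>0$, and (1.4) says that
$$k:=1+\frac1\vartheta\le\kappa:=\frac2{1-\nu}.$$
By Lemma A.1, it suffices to work on a short interval $0\le s\le s_1$.

*Step 1: approximate solutions.* Let $x_0=x(t_0)=\hat x(t_0)$. For $\sigma\ge0$, a *$\sigma$-solution* is a $C^1$, piecewise $C^2$ pair with the given initial state that solves (1.2), with $\nabla f(\hat x)$ replaced by $\nabla f(x_0)$ for $s<\sigma$. For $\sigma>0$ it exists, by linear theory and Lemma A.1. A $0$-solution is a solution.

Choose a ball around $x_0$ on which $\nabla f$ is bounded, and Hölder if $\nu>0$. While $\hat x$ stays in this ball, the system is linear with bounded forcing, so $\dot x$ is bounded. A first-exit argument gives $s_1>0$ such that $\hat x$ stays in the ball and
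$$\|\hat x-x_0\|\le Cs\qquad(0\le s\le s_1). \tag{3.1}$$
Here and below, $s_1$ and $C$ do not depend on $\sigma$.

*Step 2: differences.* Consider a $\sigma_1$-solution and a $\sigma_2$-solution with $\sigma_1,\sigma_2\le\sigma$. Use the notation of Section 2.1, with the frozen gradients in $g$ where appropriate. Put $\Gamma(s)=\sup_{[0,s]}\|g\|$.

The difference solves a linear system with zero data, forced by $g$. By (2.1), the pair $(\mu,q)$ is forced only by $Az$. Thus
$$\|\ddot y\|\le C\Gamma,\qquad \|y\|+s\|v\|+\|z\|\le Cs^2\Gamma,\qquad \|\mu\|+\|q\|\le Cs^3\Gamma. \tag{3.2}$$
Let
$$\mathcal E=\|z\|^2+(1+\vartheta)\|y\|^2+\|\mu\|^2+\|q\|^2 .$$
Both $c/\beta$ and $(1+\vartheta)/\beta$ equal $k/s+\mathcal O(1)$. For $s>\sigma$ we have $\langle g,z\rangle\ge0$, so (2.1) and (2.4) give
$$\tfrac12\dot{\mathcal E}\le\frac ks\big(\|z\|^2-\|y\|^2\big)+C_0\mathcal E .$$
Since $k\le\kappa$, the function $U(s)=e^{-2C_0s}s^{-2\kappa}\mathcal E(s)$ is nonincreasing on $(\sigma,s_1]$, and
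$$\int_{s'}^{s_1}\frac{\|y\|^2}{s^{2\kappa+1}}\,ds\le CU(s')\qquad(\sigma<s'\le s_1). \tag{3.3}$$

*Step 3: $U$ is small at an early time.* We claim that for each small $\varepsilon>0$ and all sufficiently small $\sigma$, there is $r\in(\sigma,\varepsilon]$ with $U(r)\le\varepsilon$.

If $\nu=0$, then $U\le C\Gamma^2$ by (3.2). By (3.1) and continuity of $\nabla f$, we have $\Gamma(s)\to0$ as $s\to0$, uniformly in $\sigma$. This proves the claim.

If $\nu>0$, then $\|g\|\le C\sigma^\nu$ for $s\le\sigma$, and $\|g\|\le C\|z\|^\nu\le C(s^2\Gamma)^\nu$ afterwards. Hence
$$\Gamma(s)\le C\max\{\sigma^\nu,s^{\kappa-2}\}.$$
Fix a large integer $j$. For $\sigma$ small in terms of $j$, we have $\Gamma\le Cs^{\kappa-2}$ and $U\le C$ on $[2^{-2j},s_1]$, with $C$ independent of $j$. By (3.3), one of the $j$ dyadic intervals $[r,2r]\subset[2^{-2j},2^{-j}]$ contributes at most $C/j$ to the integral. The function $Y(\tau)=r^{-\kappa}y(r\tau)$ then satisfies
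$$\int_1^2\|Y\|^2\le\frac Cj,\qquad \|Y''\|\le C\ \text{ on }[1,2].$$
Let $l=j^{-1/5}$. The Taylor polynomial $Y(1)+(\tau-1)Y'(1)$ has norm at most $Cl^{5/2}$ in $L^2(1,1+l)$. Therefore
$$l^{1/2}\|Y(1)\|+l^{3/2}\|Y'(1)\|\le Cl^{5/2},$$
and so $\|Y(1)\|+\|Y'(1)\|\le Cl$. Together with (3.2), this gives $U(r)\le C(l^2+r^2)$. Taking $j$ large proves the claim.

*Step 4: conclusion.* On $[r,s_1]$ we have $\mathcal E\le C\varepsilon s^{2\kappa}$, and hence $\|v\|=\|z-y\|/\beta\le C\sqrt\varepsilon$. On $[0,r]$ we use (3.2). Altogether, the two states differ by at most $C\sqrt\varepsilon$ on $[0,s_1]$.

With $\sigma=0$, this proves uniqueness. It also shows that the $\sigma$-solutions are Cauchy in $C^1$ as $\sigma\downarrow0$. By dominated convergence, their limit satisfies the integrated form of (1.2), so it is a $C^2$ solution. ∎

### 3.2. Loss of uniqueness

**Theorem 4.** *Let $0\le\nu<1$ and $\dim\ker A\ge3$, and suppose that (1.4) fails. Then there is a convex $f$ with locally $\nu$-Hölder gradient and $\Omega\ne\emptyset$ for which (1.2) has two solutions on some interval $[t_0,t_0+s_1]$. They have the same initial state and differ at every later time in this interval.*

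**Proof.** By Lemma 2, it suffices to treat (2.2). For a curve $y$, write in this proof
$$z=y+\beta\dot y,\qquad g=-\frac{\ddot y+\alpha\dot y/t}\xi-\epsilon y .$$
Thus $g$ is the gradient that (2.2) requires at the point $z$.

**Case I: $\beta(t_0)<0$.** One coordinate suffices. Take $y=s^\kappa$, where $\kappa>3$ and $(\kappa-2)/(\kappa-1)\ge\nu$. Then $z(0)=g(0)=0$, and
$$-\dot z\sim C_1s^{\kappa-2},\qquad -\dot g\sim C_2s^{\kappa-3},\qquad C_1,C_2>0 .$$
For small $s_1$, define $F'(z(s))=g(s)$ on $[0,s_1]$. Extend $F'$ to a continuous odd function that is constant on each remaining half-line.

For $0<|X|<|z(s_1)|$ we have $0<F''(X)\le C|X|^{-1/(\kappa-1)}$. Hence $F$ is convex and minimal at $0$, and $F'$ is Hölder with exponent $(\kappa-2)/(\kappa-1)$. Both $y$ and $-y$ solve (2.2) with zero data.

**Case II: $\beta(t_0)=0$ and $0\le\vartheta<(1-\nu)/(1+\nu)$.** Choose $\kappa>2/(1-\nu)$ with $\vartheta(\kappa-1)<1$. Put
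$$\nu'=1-\frac2\kappa>\nu,\qquad \varrho=1+\frac1{\nu'}=\frac{2\kappa-2}{\kappa-2}>2 .$$
Let $\tau=\kappa+i\omega$ and $y=s^\tau\in\mathbb C$. This curve is $C^2$, with $y(0)=\dot y(0)=0$. We have
$$z=\big(1+\vartheta\tau+\mathcal O(s)\big)s^\tau,\qquad g=\Big(-\frac{\tau(\tau-1)}{\xi(t_0)}+\mathcal O(s)\Big)s^{\tau-2}.$$
Moreover,
$$-\operatorname{Re}\big[\tau(\tau-1)(1+\vartheta\bar\tau)\big]=\omega^2\big(1-\vartheta(\kappa-1)\big)-\kappa(\kappa-1)(1+\vartheta\kappa).$$
Fix $\omega$ so that this number is positive. For small $s>0$ and some $c_0>0$,
$$\langle g,z\rangle\ge c_0s^{2\kappa-2},\qquad |\dot z|\le Cs^{\kappa-1},\qquad |g|+s|\dot g|\le Cs^{\kappa-2}. \tag{3.4}$$

Let $u$ solve the linear equation $\ddot u+\frac\alpha t\dot u+\xi(\hat u+\epsilon u)=0$, where $\hat u=u+\beta\dot u$, with $u=0$ and $\dot u=1$ at $s=0$. For small $s_1$ we have $\frac12\le\dot{\hat u}\le3$ on $[0,s_1]$.

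The curves $X_\pm=(u,\pm y)$ have the same initial data. They both solve (2.2) if $\nabla F$ takes the value $G_\pm=(\hat u,\pm g)$ at $\hat X_\pm=(\hat u,\pm z)$. We prescribe on both curves the function values
$$\phi(s)=\tfrac12\hat u(s)^2+\int_0^s\langle g,\dot z\rangle .$$
By Lemma B.1, a convex $F$ with $\nu'$-Hölder gradient and these data exists provided that
$$D:=\phi(s')-\phi(s)-\langle G_\iota(s),\hat X_{\iota'}(s')-\hat X_\iota(s)\rangle\ge C^{-1}|G_{\iota'}(s')-G_\iota(s)|^\varrho \tag{3.5}$$
for all $s,s'\in[0,s_1]$ and all signs $\iota,\iota'$.

Put $r=\max\{s,s'\}$ and $\Delta=|s-s'|$. We may assume $r>0$. By (3.4), the oscillation of $g$ between $s$ and $s'$ is at most $Cr^{\kappa-3}\Delta$. This follows from the bound on $\dot g$ if $\Delta\le r/2$, and from the bound on $g$ otherwise.

*Equal signs.* For small $s_1$,
$$D=\tfrac12\big(\hat u(s')-\hat u(s)\big)^2+\int_s^{s'}\langle g-g(s),\dot z\rangle\ge\Big(\frac18-Cr^{2\kappa-4}\Big)\Delta^2\ge\frac{\Delta^2}{10}.$$
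The gradients differ by at most $C(\Delta+r^{\kappa-3}\Delta)$. Since $\Delta\le r\le1$, we have $\Delta^\varrho\le\Delta^2$ and $(r^{\kappa-3}\Delta)^\varrho\le r^{2\kappa-4}\Delta^2$. This gives (3.5).

*Opposite signs.* The expression for $D$ acquires the additional term $2\langle g(s),z(s')\rangle$. By (3.4),
$$D\ge\frac{\Delta^2}{10}+2c_0s^{2\kappa-2}-Cr^{2\kappa-3}\Delta .$$
We have
$$r^{2\kappa-2}\le C(s^{2\kappa-2}+\Delta^2),\qquad r^{2\kappa-3}\Delta\le r^{\kappa-2}(r^{2\kappa-2}+\Delta^2).$$
Thus $D\ge C^{-1}(\Delta^2+r^{2\kappa-2})$ for small $s_1$. The gradients differ by at most $C(\Delta+r^{\kappa-2})$, and $(\kappa-2)\varrho=2\kappa-2$. This gives (3.5) again.

Hence $F$ exists. Since $G_\pm(0)=0$, it has a minimizer, and $X_\pm$ are the required solutions. ∎

**Remark 3.** Compared with [1, Appendix A], Theorem 3 needs no Lipschitz gradient, although it uses $\xi\in C^1$. Compared with [8], it includes the constraints and allows $\beta(t_0)=0$. Theorem 4 shows that its parameter range cannot be enlarged.

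## 4. Examples

Let $\xi(t)=t^j$ and $L<\infty$. Theorem 1 gives the following leading terms for the logarithm of the worst amplification.

| Damping | Scaling | Leading term of $I(T)$ |
|---|---|---|
| any admissible $\beta$ | $j=0$ | $T/(\gamma+\sqrt{8/L})$ |
| $\gamma>0$ | $j>0$ | $T/\gamma$ |
| $\beta\equiv0$ | $j\ge0$ | $\sqrt{L/8}\;T^{1+j/2}/(1+j/2)$ |
| $\gamma=0<\beta_0$ | $0\le j<2$ | the same as for $\beta\equiv0$ |
| $\gamma=0<\beta_0$ | $j=2$ | $T^2/\big(2(\beta_0+\sqrt{8/L})\big)$ |
| $\gamma=0<\beta_0$ | $j>2$ | $T^2/(2\beta_0)$ |

So for $j>0$, the amplification is at most exponential in $T$ exactly when $\gamma>0$. The convergence rates in [1] do not distinguish these choices of $\beta$.

For $(\mathrm{AVD}_\alpha)$, the limiting spiral in the proof has $\psi=(1+i\sqrt3)\sqrt{L/8}$. The corresponding value $M=-\psi^2=\frac L4(1-i\sqrt3)$ lies on the circle $|M-L/2|=L/2$, which is the boundary of the range allowed in Lemma 6.

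On $\mathcal F_\infty$, the constant of Theorem 2 is asymptotic to a positive multiple of
$$T^{-\alpha-\beta_0/\gamma^2}e^{T/\gamma}\quad(\gamma>0),\qquad\text{or of}\qquad T^{-\alpha-1}e^{T^2/(2\beta_0)}\quad(\gamma=0<\beta_0).$$

For the threshold, take $\beta(t)=1-t_0/t$. If $t_0\le1$, the solution is unique for every convex $C^1$ objective. If $t_0=2$, uniqueness holds throughout the $\nu$-Hölder class if and only if $\nu\ge1/3$.

## 5. Conclusion

In the worst case, solutions of (1.2) separate on the time scale $\beta+\sqrt{8/(L\xi)}$. Implicit Hessian damping keeps this scale positive for arbitrarily rough convex gradients. This yields the exact uniform constant (1.3) and, when the damping starts from zero, the exact uniqueness condition (1.4). We have not determined the sharp results for $\dim\ker A\le2$, or the lower-order terms in Theorem 1.

## Appendix A. The Cauchy problem for positive damping

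The following argument adapts that of [8, Section 2.2] to the primal-dual system.

**Lemma A.1.** *If $\beta(t_1)>0$ and $f\in\mathcal F_\infty$, then every state at time $t_1$ determines a unique solution of (1.2) on $[t_1,\infty)$.*

**Proof.** We have $\beta>0$ on $[t_1,\infty)$. Put $\Theta=(x,\hat x,\lambda,p)$ and $\varphi(\Theta)=f(\hat x)$. By Lemma 1 and $\dot x=(\hat x-x)/\beta$, system (1.2) is equivalent to
$$\dot\Theta+\beta\xi\nabla\varphi(\Theta)+\mathcal D(t,\Theta)=0,$$
where $\mathcal D$ is affine in $\Theta$ with continuous coefficients. On each compact interval, the new time $\int_{t_1}^t\beta\xi$ removes the factor $\beta\xi$.

We use the following case of [17, Proposition 3.12]. Let $\varphi$ be a finite continuous convex function on a Hilbert space. Let $\mathcal D$ be uniformly Lipschitz in $\Theta$ and square integrable in time. Then, for each initial value, $\dot\Theta+\partial\varphi(\Theta)+\mathcal D(t,\Theta)\ni0$ has a unique strong solution.

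This solution is continuous, and so is $\nabla\varphi$. Hence $\Theta$ is $C^1$. The equations for $\dot x$ and $\dot\lambda$ then show that $x$ and $\lambda$ are $C^2$. ∎

## Appendix B. An auxiliary interpolation result

The next lemma is a special case of the extension theorem of Azagra, Le Gruyer and Mudarra [18]. We recall their construction.

**Lemma B.1.** *Let $0<\nu<1$ and $c_0>0$. Suppose that a family $(X_i,\phi_i,G_i)$ in $\mathbb R^3\times\mathbb R\times\mathbb R^3$ satisfies*
$$\phi_j-\phi_i-\langle G_i,X_j-X_i\rangle\ge c_0|G_i-G_j|^{1+1/\nu}\qquad\text{for all }i,j .$$
*Then there is a convex $F$ with $\nu$-Hölder gradient such that $F(X_i)=\phi_i$ and $\nabla F(X_i)=G_i$ for all $i$.*

**Proof.** Put $T_i(X)=\phi_i+\langle G_i,X-X_i\rangle$ and $Q_i(X)=T_i(X)+K|X-X_i|^{1+\nu}$. For large $K$, the hypothesis and Young's inequality give $T_i\le Q_j$ for all $i,j$. Let $F$ be the convex envelope of $\inf_jQ_j$. Then $T_i\le F\le Q_i$, which gives the prescribed values and gradients.

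Each $Q_j$ satisfies $Q_j(X+\zeta)+Q_j(X-\zeta)-2Q_j(X)\le C|\zeta|^{1+\nu}$, with the same $C$. This inequality passes to the infimum. It also passes to the convex envelope, by translating all points of a convex combination by $\pm\zeta$. Hence, for $G\in\partial F(X)$,
$$0\le F(X+\zeta)-F(X)-\langle G,\zeta\rangle\le C|\zeta|^{1+\nu}.$$
This implies that $F$ is differentiable with $\nu$-Hölder gradient. ∎
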